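\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\title{The Optimal Accuracy of Lookahead Identification\\ in Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\1}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\eps^{\star}}
\newcommand{\optfull}{\eps^{\star}_{\mathrm{full}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hist}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

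\maketitle

\begin{abstract}
In \emph{lookahead identification}, a learner pulls one of $K$ arms in each round and sees only the reward of that arm. The rewards are arbitrary numbers in $[0,1]$, fixed in advance. Within $T$ rounds, the learner must name a future window and an arm, and its error is the amount by which this arm trails the best arm on that window. Brukhim, Cesa-Bianchi and Ciliberto introduced the problem and placed the optimal expected error between $\Omega(1/\log T)$ and $O(1/\sqrt{\log T})$. We determine it up to a universal constant for all $K$ and $T$. It is
\[
\Theta\left(\frac{1}{\log T}\right) \text{ for } K=2,
\qquad\text{and}\qquad
\Theta\left(\min\left\{1,\frac{\log\log T}{\log(2+T/K)}\right\}\right) \text{ for } K\ge 3.
\]
Thus a third arm changes the dependence on the horizon. The faster rate for two arms can only be achieved by choosing the window in response to the observations. Our proofs build on the principle behind selective prediction: a bounded sequence has a fixed budget of variance to divide among its timescales.
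\end{abstract}

\section{Introduction}

Suppose that you buy from one of $K$ suppliers each day, and learn only how good that supplier was on that day. At some point in the next $T$ days, you must sign an exclusive contract with one of them. You decide when the contract starts and how long it runs, and you will be judged against the supplier that turns out to be best \emph{during the contract}. The quality of each supplier may change arbitrarily from day to day. How well can you expect to do?

This is the lookahead identification problem of Brukhim, Cesa-Bianchi and Ciliberto~\cite{BCC26}. They showed that the error can be made to vanish as $T$ grows, and left a quadratic gap between their upper and lower bounds. We close this gap. Their lower bound is the truth for two suppliers, while for three or more the truth lies strictly between their two bounds.

Formally, an adversary fixes reward vectors $x_1,\ldots,x_T\in[0,1]^K$ before the game. At each time $t\in\{0,\ldots,T-1\}$, the learner may \emph{commit} to an arm $a\in[K]$ and a window length $w\in[T-t]$. This ends the game with error
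\[
\err(a;t,w)=\max_{i\in[K]}\frac1w\sum_{s=t+1}^{t+w}\bigl(x_s(i)-x_s(a)\bigr).
\]
Otherwise, the learner pulls an arm $i$, observes $x_{t+1}(i)$, and moves on to time $t+1$. It must commit by time $T-1$. Let $\opt(K,T)$ be the infimum, over randomized learners, of the worst-case expected error. Let $\optfull(K,T)$ be the same quantity under \emph{full information}, where the entire vector $x_{t+1}$ is observed. Both are non-increasing in $T$, and $\optfull\le\opt$. We call a learner \emph{non-adaptive} if it draws $(t,w)$ before the game; its arm may still depend on what it sees.

Throughout, $T\ge4$, $\log$ has base two, and asymptotic notation hides only universal constants.

\subsection{Overview of Results}

Our starting point is the analysis of selective mean prediction by Drucker~\cite{Dru13} and by Qiao and Valiant~\cite{QV19}. For a bounded sequence, the mean squared differences between adjacent windows sum to $O(1)$ over all dyadic scales, so at some scale the recent past predicts the near future. Conversely, an adversary can spread this budget evenly over the scales, so that every window remains uncertain after every history~\cite{QV19}. We use both halves of this idea.

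\paragraph{Two arms.} Our first result gives the optimal error for $K=2$, with and without adaptivity.

\begin{theorem}\label{thm:two}
We have $\opt(2,T)=\Theta(\frac1{\log T})$. Among non-adaptive learners, the optimal worst-case expected error for two arms is $\Theta(\frac{\log\log T}{\log T})$.
\end{theorem}

For mean prediction, adaptivity is worth only a constant factor~\cite{QV19}. It is worth more here because a learner should avoid committing while the two arms are tied. We show that every sequence has a stretch, possibly a tiny fraction of the horizon, on which a simple rule proposes many accurate commitments. A betting scheme then lets the learner profit from this stretch without knowing where it is.

\paragraph{Three or more arms.} Our second result covers all remaining values of $K$ and $T$.

\begin{theorem}\label{thm:many}
For all $K\ge3$ and $T\ge4$,
\[
\opt(K,T)=\Theta\left(\min\left\{1,\frac{\log\log T}{\log(2+T/K)}\right\}\right).
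\]
\end{theorem}

Equivalently, for small $\eps$, the horizon needed for error $\eps$ is $K\cdot(\eps^{-1}\log K)^{\Theta(1/\eps)}$ when $K\ge 3$, compared with $2^{\Theta(1/\eps)}$ when $K=2$.

The substance of Theorem~\ref{thm:many} is the lower bound, which has two new ingredients. The first is a three-armed instance in which at most one arm is bad at any moment, so that waiting never breaks the tie at the top. Between tied arms, even a short burst of bad rewards decides the winner. One layer of rare bursts therefore spoils $\Omega(\log\log T)$ dyadic scales while using the budget of only one.

The second ingredient explains the denominator. We show that bandit feedback makes all but the top $O(\log(2+T/K))$ scales useless. Hiding one good arm in each short interval does not achieve this, since an adaptive learner can wait until it happens to pull such an arm. In our instance, finding a good arm is evidence that an even better one is present.

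\paragraph{Full information.} As a by-product, we obtain the optimal error when all rewards are observed.

\begin{theorem}\label{thm:full}
We have $\optfull(2,T)=\Theta(\frac1{\log T})$, and $\optfull(K,T)=\Theta\bigl(\min\bigl\{1,\frac{\log\log(KT)}{\log T}\bigr\}\bigr)$ for $K\ge3$.
\end{theorem}

\subsection{Related Work}

The closest work is~\cite{BCC26}, which obtains error $O(1/\sqrt{\log T})$ on windows of length $\Omega(\sqrt T)$, when $T$ is large relative to $K$, and proves a lower bound of $\Omega(1/\log T)$. Its algorithm combines uniform exploration with the random window of~\cite{Dru13}. Our learners also use windows of length $\Omega(\sqrt T)$. That paper studies memory requirements as well, which we do not address.

Qiao and Valiant~\cite{QV19} do not consider bandit feedback. They do study the full-information task, phrased as fitting a model to unseen data, and ask whether the dependence on $K$ in their $O(\sqrt{K/\log T})$ bound can be improved. Their later paper~\cite{QV21} answers this with the bound $O((\log\log K+\log\log T)/\log T)$ and an almost matching lower bound. The upper bound in Theorem~\ref{thm:many} is their algorithm (Lemma~\ref{lem:hedge}) run on sampled rewards. We claim no novelty for that algorithm, nor for the necessity of a $\log\log K$ term when $K$ is very large (Lemma~\ref{lem:cube}); we include short proofs of both to be self-contained. To our knowledge, no $O(1/\log T)$ upper bound was known for two arms, and no $\omega(1/\log T)$ lower bound was known for any fixed number of arms, even with full information.

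Multi-scale arguments appear elsewhere in online learning. Examples are the local repetition lemma of~\cite{FKT17}, bounds for bandits with switching costs~\cite{DDKP14,Gan26}, and high-dimensional calibration~\cite{FM26}. These works charge the learner for every round. Our lower bounds must instead hold at a single moment of the learner's choosing. Adversarial best-arm identification~\cite{ABG18} also differs from our problem, as it seeks the best arm over the rounds already played.

We borrow three further devices. The update in Algorithm~\ref{alg:bet} is a multiplicative weights rule of the kind used for sleeping experts~\cite{BM07}. Zooming in on an interval of nearly maximal slope, as in Lemma~\ref{lem:rule}, is familiar from the affine approximation of Lipschitz functions~\cite{BJL99}. Finally, independent components redrawn at geometrically spaced rates, as in Section~\ref{sec:process}, appear in the volatility model of~\cite{CF01}.

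\section{Tight Error Bounds for Two Arms}

For upper bounds, it suffices to work with full information on a shorter horizon. The following routine lemma is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $T\ge K$ and $n=\lfloor\sqrt{T/K}\rfloor$. A full-information learner with horizon $n$ and worst-case expected error $\eps$ yields a bandit learner with horizon $T$ and expected error at most $\eps+O(\sqrt{(\log T)/n})$. The new learner uses windows of length at least $\lfloor T/n\rfloor$, and it is non-adaptive if the original learner is.
\end{lemma}

\subsection{An Adaptive Learner with Optimal Error}

In this subsection, $K=2$ and the learner has full information. Let $k$ be an integer larger than a suitable universal constant, and consider an \emph{epoch} of $2^k$ rounds. For an interval $I$, let $D(I)\in[-1,1]$ be the average of $x_s(1)-x_s(2)$ over $s\in I$.

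\begin{definition}
A \emph{rule} is a triple $(B,u,\theta)$, where $u\ge0$ is an integer, $B$ is a dyadic interval of the epoch of length at least $2^{u+1}$, and $\theta\in\{0,2^{-1},\ldots,2^{-k}\}$. The rule splits $B$ into dyadic intervals of length $2^{u+1}$. In each of them, with left half $I$ and right half $I'$, it \emph{fires} at the end of $I$ if $|D(I)|\ge\theta$. It then proposes the window $I'$, together with arm $1$ if $D(I)\ge0$ and arm $2$ otherwise.
\end{definition}

The number $Q$ of rules is at most $2^{k+1}k(k+1)\le2^{2k-1}$. The error of a proposal is either $0$ or $|D(I')|$, and it is known before the same rule fires again. We first show that some rule does well in hindsight.

\begin{lemma}\label{lem:rule}
On any epoch, some rule fires at least $k^2$ times, and the average error of its proposals is at most $128/k$.
\end{lemma}

\begin{proof}
Let $r=\lceil\log(8k^2)\rceil$ and $J=\lceil\log k\rceil$. Define
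\[
\alpha_j=2^{-j},\qquad R_j=64+\lceil\alpha_jk/4\rceil,\qquad u_0=0,\qquad u_{j+1}=u_j+R_j+r.
\]
Then $u_J+r+1\le k/2+O(\log^2k)\le k$. Let $M_u$ be the maximum of $|D(I)|$ over dyadic intervals of length $2^u$. This is non-increasing in $u$, and $M_{u_0}\le\alpha_0$.

If $M_{u_J}\le\alpha_J$, take $B$ to be the whole epoch. The rule $(B,u_J,0)$ fires at least $2^r$ times, each time with error at most $\alpha_J\le1/k$, and we are done.

Otherwise, there is some $j<J$ with $M_{u_j}\le\alpha_j$ and $M_{u_{j+1}}>\alpha_j/2$. Write $\alpha=\alpha_j$ and $R=R_j$. Pick a dyadic interval $B$ of length $2^{u_{j+1}}$ with $|D(B)|>\alpha/2$. By symmetry between the arms, assume $D(B)>\alpha/2$.

Let $S_u$ be the average of $D(I)^2$ over dyadic $I\subseteq B$ of length $2^u$. Let $I,I'$ be the halves of a uniformly random dyadic subinterval of $B$ of length $2^{u+1}$, and put $\Delta=(D(I)-D(I'))/2$. Then $\Ex{\Delta^2}=S_u-S_{u+1}$. These differences telescope and $S_{u_j}\le\alpha^2$, so we can fix $u\in\{u_j,\ldots,u_j+R-1\}$ with
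\[
\Ex{\Delta^2}\le\alpha^2/R.
\]
We claim that the rule $(B,u,\alpha/4)$ has the required properties.

Let $p$ be the fraction of pairs $(I,I')$ on which it fires. Since $|D(I)|\le\alpha$ and $R\ge64$,
\[
\frac\alpha4+p\alpha\;\ge\;\Ex{D(I)}\;=\;D(B)+\Ex{\Delta}\;\ge\;\frac\alpha2-\frac\alpha8.
\]
Hence $p\ge1/8$. There are $2^{u_{j+1}-u-1}\ge2^r$ pairs, so the rule fires at least $k^2$ times.

If a proposal has error $\ell>0$, then $D(I)$ and $D(I')$ have opposite signs and $\ell=|D(I')|$. In that case $\Delta^2\ge|D(I)|\,|D(I')|\ge\alpha\ell/4$. The average error per proposal is therefore at most
\[
\frac1p\cdot\frac4\alpha\cdot\Ex{\Delta^2}\le\frac{32\alpha}{R}\le\frac{128}{k}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:bet} turns this hindsight guarantee into a single commitment. Each rule bets on the accuracy of its own proposals, and the learner samples a proposal in proportion to the amount staked on it.

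\begin{algorithm}[ht]
\caption{Identification by Betting}\label{alg:bet}
\KwIn{Two arms with full information, and a horizon of $2^{6k}$ rounds.}
$\eps\gets128/k$; \ $P\gets2^{5k}$; \ $\mathit{total}\gets0$\;
Draw $U$ uniformly from $(0,P]$\;
\For{each of $P$ consecutive epochs of $2^k$ rounds}{
    Reset the wealth of every rule to $1$\;
    \For{each firing of a rule with current wealth $v<2Q$, in time order (ties in a fixed order)}{
        $\mathit{total}\gets\mathit{total}+v$ \tcp*{$v$ is the stake of this proposal}
        \lIf{$\mathit{total}\ge U$}{commit to the proposal and stop}
        When the proposed window ends, with error $\ell$, set the rule's wealth to $v(1+2\eps-\ell/2)$\;
    }
}
\end{algorithm}

\begin{lemma}\label{lem:bet}
On any reward sequence, Algorithm~\ref{alg:bet} always commits, and its expected error is at most $1024/k$.
\end{lemma}

\begin{remark}
Taking $k=\lfloor(\log n)/6\rfloor$ gives $\optfull(2,n)=O(1/\log n)$. By Lemma~\ref{lem:sampling}, $\opt(2,T)=O(1/\log T)$.
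\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
Imagine running the algorithm without ever stopping. The stakes are then determined by the reward sequence and do not depend on $U$.

Fix an epoch. Since $\eps\le1/2$ and $\ell\in[0,1]$,
\[
1+2\eps-\ell/2\ge(1+2\eps)(1-\ell/2)\ge2^{2\eps-\ell}.
\]
In particular, all wealths stay positive. The rule from Lemma~\ref{lem:rule} ends the epoch with wealth at least $2Q$. Indeed, a wealth that reaches $2Q$ is never changed again, and if the rule is updated at all of its firings, its wealth is at least $2^{\eps k^2}=2^{128k}\ge2Q$. So the total wealth grows from $Q$ to at least $2Q$.

Let $\Lambda$ be the sum of the stakes $v$ in the epoch, and let $\Lambda'$ be the sum of the products $v\ell$. The growth in total wealth equals $2\eps\Lambda-\Lambda'/2$, and it is at least $Q$. It follows that
\[
\Lambda'\le4\eps\Lambda\qquad\text{and}\qquad\Lambda\ge1.
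\]
Each rule fires at most $2^k$ times, so we also have $\Lambda\le Q\cdot2^k\cdot2Q\le P$.

The stakes of all $P$ epochs sum to at least $P$, so the algorithm commits. A proposal with stake $v$ is chosen with probability at most $v/P$, and only if its epoch begins with $\mathit{total}<P$. The stakes of those epochs sum to at most $2P$. The expected error is thus at most $4\eps\cdot2P/P=1024/k$.
\end{proof}

\subsection{Matching Lower Bound}\label{sec:process}

We build our hard instances in continuous time. A \emph{reward process} with horizon $N$ is a random piecewise constant map $s\mapsto X_s\in[0,1]^K$ on $(0,N]$. For real $t$ and $w$, define $\err(a;t,w)$ as before, with an integral over $(t,t+w]$ in place of the sum.

\begin{definition}
A reward process is \emph{$\eps$-hard} if for every arm $a$ and all real $t\ge0$ and $w\ge1$ with $t+w\le N$, we have $\Ex{\err(a;t,w)\mid(X_s)_{s\le t}}\ge\eps$ almost surely.
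\end{definition}

\begin{remark}\label{rem:hard}
An $\eps$-hard process with at most $K$ arms and horizon at least $T$ gives $\optfull(K,T)\ge\eps$. To see this, duplicate arms as needed and set $x_s=\int_{s-1}^sX_\tau\,d\tau$. The event that the learner commits to $(a,w)$ at time $t$ depends only on $(X_s)_{s\le t}$ and independent coins. Summing over these events shows that the expected error is at least $\eps$. Hence the same holds on some realization of the rewards.
\end{remark}

\paragraph{The burst process.} Fix $K\in\{2,3\}$ and integers $b\ge24$ and $d\ge1$, and let $\delta=\frac1{6d}$. Let $\pi$ be the distribution on $\{0,1,\ldots,K\}$ that gives mass $\delta$ to each arm and the remaining mass to $0$.

There are $d$ independent \emph{levels} $h=0,\ldots,d-1$. The state $Z_h(s)$ of level $h$ is drawn from $\pi$ at time $0$. It is redrawn independently from $\pi$ at each point of a Poisson process of rate $b^{-h}$. Let $Y(s)$ be the first nonzero entry of $(Z_0(s),\ldots,Z_{d-1}(s))$, or $0$ if there is none. The rewards are
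\[
X_s(i)=\1{Y(s)\ne i},\qquad 0<s\le b^d.
\]
So level $h$ produces rare bursts of length about $b^h$ during which one arm is bad, and lower levels override higher ones. Let $\F_t$ be the history of all levels up to time $t$.

For the rest of this section, fix an arm $a$ and a window $W=(t,t+w]\subseteq(0,b^d]$ with $w\ge1$. Choose $h\in\{0,\ldots,d-1\}$ so that $L=b^h$ satisfies $L\le w\le bL$. Define $Y^+$ in the same way as $Y$, but using only the levels $h,\ldots,d-1$. For an arm $z\ne a$, let
\[
G_z=\int_W\bigl(\1{Y^+(s)=a}-\1{Y^+(s)=z}\bigr)\,ds.
\]
The next lemma says that the levels below $h$ cannot erase this advantage of $z$ over $a$, whatever their current states are.

\begin{lemma}\label{lem:fine}
Let $\G$ be generated by $\F_t$ and the entire evolution of the levels $h,\ldots,d-1$. On the event $G_z\ge0$,
\[
\Ex{w\cdot\err(a;t,w)\mid\G}\ge\frac{G_z}{2}-\frac{L}{10}.
\]
\end{lemma}

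\begin{proof}
Comparing $a$ with $z$ gives $w\cdot\err(a;t,w)\ge\int_W(\1{Y(s)=a}-\1{Y(s)=z})\,ds$.

Modify the process by replacing $Z_0(t),\ldots,Z_{h-1}(t)$ with fresh draws from $\pi$, keeping all later redraws. The two versions agree once each of these levels has been redrawn. This takes expected time at most $\sum_{j<h}b^j\le L/23$. So the modification changes the conditional expectation of the integral by at most $2L/23\le L/10$.

In the modified process, at each $s\in W$ the states below level $h$ are independent draws from $\pi$, and they are independent of $\G$. With probability $\rho=(1-K\delta)^h\ge1/2$, they are all zero, and then $Y(s)=Y^+(s)$. Otherwise, $Y(s)$ is as likely to be $a$ as to be $z$. The modified integral therefore has conditional expectation $\rho G_z\ge G_z/2$.
\end{proof}

This gives a short proof of the $\Omega(1/\log T)$ bound of~\cite{BCC26}.

\begin{lemma}\label{lem:two-lb}
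For $K=2$ and $b=24$, the burst process is $\Omega(1/d)$-hard.
\end{lemma}

\begin{proof}
Let $z$ be the arm other than $a$. Consider the event that level $h$ is redrawn exactly once in $W$, that this happens in the first quarter of $W$, and that the new state is $a$. Given $\F_t$, it has probability $\frac{\delta w}{4L}e^{-w/L}\ge\delta e^{-24}/4$. On this event $G_z\ge w/2$, so the error conditioned on $\G$ is at least $\frac14-\frac1{10}$ by Lemma~\ref{lem:fine}. Since the error is never negative, $\Ex{\err(a;t,w)\mid\F_t}=\Omega(\delta)$.
\end{proof}

Taking $d=\lceil\log T/\log24\rceil$, we conclude that $\opt(2,T)$ and $\optfull(2,T)$ are both $\Theta(1/\log T)$.

\subsection{Adaptivity is Necessary}

We now space the levels much further apart, so that fewer levels cover the same horizon. A burst at level $h$ may then be far shorter than the window. It still hurts the learner if some other arm is tied with $a$.

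Let $y$ be the first nonzero entry of $(Z_{h+1}(t),\ldots,Z_{d-1}(t))$, or $0$ if there is none.

\begin{lemma}\label{lem:tie}
Let $K\in\{2,3\}$, $d\ge4$ and $b=6d$. On the event that some arm lies outside $\{a,y\}$,
\[
\Ex{\err(a;t,w)\mid\F_t}=\Omega(1/d).
\]
\end{lemma}

\begin{proof}
Condition on $\F_t$ and fix an arm $z\notin\{a,y\}$. Note that $\delta=1/b$. Let $m=\lfloor w/L\rfloor$, so that $w/(2L)\le m\le b$. Since $L/10+3mL/4\le w$, we can place $m$ disjoint \emph{slots} of length $3L/4$ inside $(t+L/10,\,t+w]$. Call a slot \emph{good} if level $h$ is redrawn exactly once in it, this happens in its first third, and the new state is $a$. Consider the following events:
\begin{enumerate}[(i)]
\item No level above $h$ is redrawn in $W$.
\item No redraw of level $h$ in $W$ returns $z$.
\item Level $h$ is redrawn in $(t,t+L/10]$.
\item At least one slot is good.
\end{enumerate}

Event (i) is independent of the others. Its probability is $\exp(-w\sum_{j>h}b^{-j})\ge e^{-2}$. Event (ii) has probability $e^{-\delta w/L}\ge e^{-1}$.

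Given (ii), the redraws of level $h$ in $W$ form a Poisson process of rate $(1-\delta)/L$, in which those returning $a$ have rate $\delta/L$. Hence (iii) has conditional probability $1-e^{-(1-\delta)/10}\ge0.09$. Independently of (iii) and of each other, the slots are good with probability $\frac\delta4e^{-3(1-\delta)/4}\ge\delta/9$. As $m\delta\le1$, event (iv) has conditional probability at least
\[
1-(1-\delta/9)^m\ge\frac{m\delta}{18}\ge\frac{\delta w}{36L}.
\]
All four events thus hold together with probability $\Omega(\delta w/L)$.

Suppose that they do. By (iv), $Y^+=a$ for a duration of at least $L/2$. After time $t+L/10$, we have $Z_h\ne z$ by (ii) and (iii). Whenever $Z_h=0$, we have $Y^+=y\ne z$ by (i). So $Y^+=z$ for a duration of at most $L/10$, and $G_z\ge2L/5$. The four events belong to $\G$, and on their intersection Lemma~\ref{lem:fine} bounds the conditional error below by $L/(10w)$. Since the error is never negative, its expectation is at least $\Omega(\delta w/L)\cdot L/(10w)=\Omega(\delta)$.
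\end{proof}

\begin{proposition}\label{prop:nonadaptive}
For two arms, every non-adaptive learner has worst-case expected error $\Omega(\frac{\log\log T}{\log T})$, even with full information.
\end{proposition}

\begin{proof}
Let $d\ge4$ be the least integer with $(6d)^d\ge T$, so that $d=O(\log T/\log\log T)$. Use the two-armed burst process with $b=6d$, discretized as in Remark~\ref{rem:hard}. Condition on the learner's coins. The window is then fixed, and the chosen arm is determined by $\F_t$. We have $y=0$ with probability at least $(1-2\delta)^d\ge1/2$. In that case, Lemma~\ref{lem:tie} applies to both choices of $a$.
\end{proof}

A non-adaptive learner that matches this bound is given next, which completes the proof of Theorem~\ref{thm:two}.

\section{Identification with Three or More Arms}

\subsection{A Non-Adaptive Learner}\label{sec:upper}

We recall the hybrid exponential weights algorithm of Qiao and Valiant.

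\begin{lemma}[\cite{QV21}]\label{lem:hedge}
For integers $b\ge2$ and $d\ge1$, there is a non-adaptive full-information learner with horizon $b^d$ and expected error at most $\frac1d+\sqrt{\frac{\ln K}{2b}}$.
\end{lemma}

\begin{proof}
For $0\le h\le d$, partition the horizon into blocks of length $b^h$. Let $V_h$ be the mean, over these blocks, of the average reward of the best arm in the block.

The learner draws $h\in\{0,\ldots,d-1\}$, a block of length $b^{h+1}$, and one of its $b$ sub-blocks, all uniformly. This sub-block is the window. It runs exponential weights on the block, treating the average rewards of each sub-block as one round, and commits to an arm drawn from the weights at the start of the window. Exponential weights has average regret at most $\sqrt{(\ln K)/(2b)}$ over $b$ rounds with rewards in $[0,1]$~\cite[Theorem~2.2]{CL06}. Given $h$, the expected error is therefore at most $V_h-V_{h+1}+\sqrt{(\ln K)/(2b)}$. Averaging over $h$ and using $V_0-V_d\le1$ proves the lemma.
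\end{proof}

The upper bound in Theorem~\ref{thm:many} follows, for every $K\ge2$ and with a non-adaptive learner. We may assume that $T$ is large and $T/K\ge\log^8T$, since otherwise the claimed bound is $\Omega(1)$. Let $n=\lfloor\sqrt{T/K}\rfloor$, $b=\lceil\log^3T\rceil\le n$ and $d=\lfloor\log n/\log b\rfloor\ge1$. By Lemmas~\ref{lem:sampling} and~\ref{lem:hedge}, the error is at most
\[
\frac1d+O\left(\frac1{\log T}\right)=O\left(\frac{\log\log T}{\log(2+T/K)}\right).
\]
For the upper bound in Theorem~\ref{thm:full}, take $b=\lceil\ln K\cdot\log^2T\rceil$ and $d=\lfloor\log T/\log b\rfloor$ in Lemma~\ref{lem:hedge}. If $d=0$, the claimed bound is again $\Omega(1)$.

\subsection{Hard Processes}

With three arms, the tie needed in Lemma~\ref{lem:tie} is always present.

\begin{lemma}\label{lem:three}
For every $N\ge4$, there is an $\Omega(\frac{\log\log N}{\log N})$-hard process with three arms and horizon $N$.
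\end{lemma}

\begin{proof}
Let $d\ge4$ be the least integer with $(6d)^d\ge N$, and take the burst process with $K=3$ and $b=6d$. For every window and every history, the set $\{a,y\}$ misses one of the three arms. By Lemma~\ref{lem:tie}, the process is $\Omega(1/d)$-hard.
\end{proof}

When there are very many arms, the levels can be spaced further apart still.

\begin{lemma}\label{lem:cube}
For integers $b\ge2$ and $d\ge1$, there is a $\frac1{4d}$-hard process with $2^{5bd}$ arms and horizon $b^d$.
\end{lemma}

\begin{proof}
For each $h\in\{0,\ldots,d-1\}$, partition time into the tiles $(cb^h/4,(c+1)b^h/4]$, $c=0,1,\ldots$, and give each tile an independent uniform bit $r_{h,c}$. An arm is a bit array $a\in\{0,1\}^{d\times5b}$. If $c_h(s)$ denotes the level-$h$ tile containing $s$, the reward is
\[
X_s(a)=\frac1d\sum_{h=0}^{d-1}\1{a_{h,\;c_h(s)\bmod5b}=r_{h,c_h(s)}}.
\]

Fix an arm $a$ and a window $(t,t+w]$, and choose $h$ with $b^h\le w\le b^{h+1}$. The window meets at most $4b+1$ tiles of level $h$, so their indices are distinct modulo $5b$. The tiles that lie entirely inside it have total length at least $w-b^h/2\ge w/2$, and their bits are independent of the past. Let $a'$ agree with $a$, except that it matches the bits of these tiles. On each of them, $a'$ earns $1/d$ more than $a$ with probability $1/2$, and otherwise earns the same. Elsewhere in the window, the two arms earn the same. The conditional expected error is thus at least $\frac1{4d}$.
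\end{proof}

\begin{proposition}\label{prop:hard}
For all $K\ge3$ and $N\ge4$, there is an $\Omega\bigl(\min\bigl\{1,\frac{\log\log(KN)}{\log N}\bigr\}\bigr)$-hard process with $K$ arms and horizon $N$.
\end{proposition}

Together with Remark~\ref{rem:hard}, this completes the proof of Theorem~\ref{thm:full}.

\begin{proof}
Duplicating arms preserves hardness. If $\log K\le(10\log N)^2$, then $\log\log(KN)=O(\log\log N)$ and Lemma~\ref{lem:three} suffices.

Otherwise, let $b=\lfloor\sqrt{\log K}\rfloor$ and $d=\lceil\log N/\log b\rceil$. Then $d\le2\log N\le\sqrt{\log K}/5$, so $2^{5bd}\le K$, while $b^d\ge N$. Lemma~\ref{lem:cube} gives hardness $\Omega(\min\{1,\log b/\log N\})$. In this case $\log b=\Omega(\log\log(KN))$.
\end{proof}

\section{The Price of Bandit Feedback}

It remains to replace $\log T$ by $\log(2+T/K)$ in the lower bound. We do so by a reduction, which can be viewed as a converse to Lemma~\ref{lem:sampling}.

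\begin{lemma}\label{lem:bandit}
Let $K\ge3$, $n=\lceil T/K\rceil$ and $K'=\max\{3,\lfloor K/2\rfloor\}$. If there is an $\eps$-hard process with $K'$ arms and horizon $N=32000n^2$, then $\opt(K,T)\ge\eps/50$.
\end{lemma}

\begin{remark}
We have $K'N\ge T$ and $\log N=O(\log(2+T/K))$. Lemma~\ref{lem:bandit} and Proposition~\ref{prop:hard} therefore give the lower bound in Theorem~\ref{thm:many}.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
Let $X$ be the hard process, $m=4000n$ and $\beta=\frac1{100n}$. If $K\le4m$, then $T\le nK\le N$ and Remark~\ref{rem:hard} applies directly. So assume $K>4m$. Let $M=K-K'\ge K/2$ and $L=\lfloor K/(4m)\rfloor\ge1$. Then
\[
T/L\le8mn=N,\qquad Lm\le M/2,\qquad M-m\ge K/4,\qquad M\ge8000.
\]

\emph{The instance.} There are $K'$ \emph{ordinary} arms, which follow $X$ slowed down by a factor of $L$:
\[
x_s(i)=\frac1{16}+\frac L{16}\int_{(s-1)/L}^{s/L}X_\tau(i)\,d\tau\;\in\;\left[\frac1{16},\frac18\right].
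\]
We call the other $M$ arms \emph{needles}. Split the rounds into \emph{cells} of length $L$; the last cell may be shorter. Needle rewards are constant within a cell. They are drawn independently for each cell, and independently of $X$, as follows.
\begin{itemize}
\item With probability $1-\beta$, the cell is \emph{plain}. One needle is \emph{silver} and has reward $1/2$.
\item With probability $\beta$, the cell is \emph{rich}. Then $m$ needles are silver, and one other needle is \emph{gold} and has reward $1$.
\end{itemize}
These needles are chosen uniformly at random, and all other needles have reward $0$. Each cell has a unique needle of highest reward, which we call its \emph{top} needle.

\emph{Gold is rarely found.} Consider a rich cell of length $L'$, and condition on everything except the identity of its gold needle. That needle is uniform among $M-m$ candidates, and the learner's pulls do not depend on it until it is pulled. So it is pulled during the cell with probability at most $L'/(M-m)$. Summing over cells, the learner ever observes a gold reward with probability at most $4\beta T/K\le1/25$.

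Let $\Hist_t$ consist of the learner's coins, its observations up to time $t$, and $(X_\tau)_{\tau\le t/L}$. We show that if no gold reward has been observed by time $t$, then for every $a$ and $w$,
\begin{equation}\label{eq:goal}
\Ex{\err(a;t,w)\mid\Hist_t}\ge\min\{\eps/16,\,1/40\}.
\end{equation}
Since $\eps\le1$, summing over the possible commitments then bounds the expected error below by $\frac{24}{25}\cdot\frac\eps{40}\ge\frac{\eps}{50}$.

\emph{Case 1: $a$ is ordinary and $w\ge L$.} The needles and the learner's coins are independent of $X$. So $\Hist_t$ carries no information about $X$ beyond $(X_\tau)_{\tau\le t/L}$. The hardness of $X$, applied at time $t/L$ with window length $w/L$, gives conditional error at least $\eps/16$.

\emph{Case 2: $a$ is ordinary and $w<L$.} At least half of the window lies in a single cell. The top needle of that cell averages at least $1/4$ over the window, so the error is at least $1/8$.

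\emph{Case 3: $a$ is a needle.} Call the cell containing round $t+1$ the \emph{current} cell. Suppose that $q\le L$ distinct needles have been pulled in it so far. Given $\Hist_t$, this cell is distributed as its prior conditioned on the rewards of these $q$ needles, and later cells have their prior distribution. We claim that $a$ is the top needle of the current cell with conditional probability at most $1/20$.

If $a$ has not been pulled in this cell, symmetry among the unpulled needles bounds the probability by $1/(M-q)\le1/20$. If $a$ has been pulled, it is not gold. It can then be the top needle only if the cell is plain, $a$ is silver, and the other $q-1$ pulled needles have reward $0$. These observations have likelihood $1/M$ in a plain cell. In a rich cell, their likelihood is at least
\[
\frac mM\left(1-\frac{(q-1)m}{M-1}\right)\ge\frac m{2M}.
\]
By Bayes' rule, the cell is plain with probability at most $2/(\beta m)=1/20$. This proves the claim.

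Let $v$ be the reward of the top needle in the current cell, and let $f$ be the fraction of the window that lies in this cell. Let $\phi\ge0$ be the contribution of later cells to the average reward of $a$ on the window. The expected sum of all needle rewards in a fresh cell is at most $\frac12+\beta(\frac m2+1)\le22$. By symmetry, $\Ex{\phi\mid\Hist_t}\le22/M$.

The best arm averages at least $\max\{1/16,fv\}$ on the window. If $a$ is not the top needle, its reward in the current cell is at most $v/2$, and so
\[
\err(a;t,w)\ge\max\left\{\frac1{16},fv\right\}-\frac{fv}2-\phi\ge\frac1{32}-\phi.
\]
If $a$ is the top needle, we use $\err(a;t,w)\ge0\ge-\phi$. The conditional error is therefore at least $\frac{19}{20}\cdot\frac1{32}-\frac{22}{8000}>\frac1{40}$, which proves~\eqref{eq:goal}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
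Let $L=\lfloor T/n\rfloor\ge nK$, and split the first $nL$ rounds into $n$ cells of length $L$. Let $y_c(i)$ be the average reward of arm $i$ in cell $c$. The bandit learner draws independent uniform arms $I_1,\ldots,I_{nL}$ in advance and pulls them in order. At the end of cell $c$, it passes the vector
\[
\hat y_c(i)=\min\Bigl\{1,\;\frac KL\sum_{s\in\text{cell }c}x_s(i)\,\1{I_s=i}\Bigr\}
\]
to the full-information learner. When that learner commits to an arm and a range of cells, the bandit learner commits to the same arm and the corresponding rounds. The window has length at least $L$, and non-adaptivity is preserved.

The sequence $\hat y$ is independent of the coins of the full-information learner. So the expected error measured on $\hat y$ is at most $\eps$. The true error exceeds the error on $\hat y$ by at most $2\xi$, where $\xi=\max_{c,i}|\hat y_c(i)-y_c(i)|\le1$.

Before truncation, $\hat y_c(i)$ has mean $y_c(i)$. It is an average of $L$ independent variables in $[0,K]$, each with variance at most $K$. Truncation can only bring it closer to $y_c(i)$. By Bernstein's inequality, for $\gamma\le1$,
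\[
\Pr\bigl[|\hat y_c(i)-y_c(i)|>\gamma\bigr]\le2\exp\left(-\frac{L\gamma^2}{2K+2K\gamma/3}\right)\le2e^{-n\gamma^2/3}.
\]
Take $\gamma=3\sqrt{(\ln T)/n}$. If $\gamma>1$, then $\xi\le\gamma$ trivially. Otherwise, a union bound over the $nK\le T$ pairs $(c,i)$ gives $\Ex{\xi}\le\gamma+2/T^2$. In both cases, $\Ex{\xi}=O(\sqrt{(\log T)/n})$.
\end{proof}

\end{document}
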